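# Exact minimax risk over weak Besov balls and the failure of Pareto priors

Claude

*Autonomous unpublished manuscript*

**Summary**

Rivoirard (2006) found the minimax risk over weak Besov balls $\mathcal{WB}_{s,p,q}(C)$ for the $\mathcal B_{s',p',p'}$-loss up to constants, in the regular zone and, under an extra smoothness constraint, in the critical zone. We give an asymptotic equivalent of this risk for all $0<s,p,q<\infty$ for which it tends to zero. This includes the logarithmic zone and requires no extra constraint. In every zone, weak balls are harder than strong balls by a factor bounded away from 1. In the critical zone, Pareto priors attain the minimax constant if and only if $q\le p$. For $q>p$, all priors attaining it have the same limiting tail profile, which we compute from a differential equation. Finally, a single estimator attains the minimax rate in all zones. It attains the constant in the regular zone, and in the critical zone when $q>p$.

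**Keywords:** adaptation, asymptotically least favorable priors, exact constants, minimax risk, thresholding rules, weak Besov spaces.

## 1 Introduction

A weak Besov ball limits the number of wavelet coefficients that exceed each given size. Sets of this type describe the signals that thresholding approximates or estimates at a prescribed rate (Cohen, DeVore and Hochmuth (2000), Cohen *et al.* (2001)). Rivoirard (2006) studied them in the white noise model. His Theorem 1 states that in two zones of parameters, called regular and critical, the minimax rate is the one found by Donoho *et al.* (1997) for strong Besov balls. It also states that truncated Pareto priors have a Bayes risk of this order. The third zone, called logarithmic, is left aside, and in the critical zone the ball is intersected with an auxiliary strong ball.

Exact constants are known in two neighbouring problems. For sparse weak $l_p$ balls and quadratic loss, Johnstone (1994) showed that truncated Pareto priors are least favorable and that the risk is $2/(2-p)$ times that of the $l_p$ ball. Abramovich *et al.* (2006) attained the constant adaptively, for $l_r$-losses with $r\le2$. For strong Besov balls and quadratic loss, the exact risk is due to Donoho and Johnstone (1998) when $q\geq p$, and to Zhang (2005), adaptively, for general $q$. We know of no exact result for weak Besov balls. Their particular difficulty is that the resolution levels are coupled by a continuum of constraints, one for each coefficient size.

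Our first question is the exact size of the risk. Theorem 1 gives an asymptotic equivalent in each of the three zones and shows that the risk does not tend to zero elsewhere. In the critical zone, the constant is a number that we compute. In the other two, it is a periodic function defined by a variational problem. Theorem 2 deduces that weak and strong balls never have the same constant.

Our second question is whether Pareto priors remain least favorable when constants are taken into account. The results of Johnstone and Rivoirard suggest that they do. Theorem 3 shows that in the critical zone this is true for $q\le p$ and false for $q>p$, and it identifies the tails that replace the Pareto ones.

Our last question is adaptation, since Rivoirard's minimax rule depends on $(s,p,q,C)$. Theorem 4 treats it for every $p'\ge1$.

Section 2 defines the balls, and section 3 the model and the priors. Section 4 states the results, which are proved in section 5. Two propositions are proved in the Appendix.

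## 2 Weak Besov spaces

### 2.1 Strong Besov balls

We identify a signal with its array of wavelet coefficients $\beta=(\beta_{jk})$, $j\ge-1$, $1\le k\le n_j$, where $2^j\le n_j\le 2^j+A$ for a fixed $A$. Let $0<s,p,q,C<\infty$ and set
$$\sigma=s+\tfrac12,\qquad a=s+\tfrac12-\tfrac1p .$$
The strong ball $\mathcal B_{s,p,q}(C)$ is the set of arrays with $\sum_j2^{jaq}\|\beta_j\|_p^q\le C^q$.

### 2.2 Sparsity and weak Besov balls

**Definition 1.** *Let $N(j,\lambda)=\#\{k:|\beta_{jk}|>\lambda\}$. The weak ball $\mathcal{WB}_{s,p,q}(C)$ is the set of arrays such that*
$$\sum_j2^{jaq}N(j,\lambda)^{q/p}\le(C/\lambda)^q\quad\text{for all }\lambda>0.\tag{1}$$

It contains $\mathcal B_{s,p,q}(C)$ by Markov's inequality. We write $\Theta=\mathcal{WB}_{s,p,q}(C)$.

## 3 Minimax risk and least favorable priors

We observe the white noise model in its sequence form,
$$y_{jk}=\beta_{jk}+\varepsilon z_{jk},\qquad z_{jk}\overset{iid}{\sim}\mathcal N(0,1).$$
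Fix $s'\ge0$ and $1\le p'<\infty$, and write
$$r=p',\qquad w=r(s'+\tfrac12)-1 .$$
The minimax risk for the $\mathcal B_{s',r,r}$-loss is
$$R_\varepsilon=\inf_{\hat\beta}\sup_{\beta\in\Theta}\mathbb E_\beta\sum_j2^{jw}\|\hat\beta_j-\beta_j\|_r^r .$$
We denote by $R_\varepsilon^{\rm st}$ the same quantity for $\mathcal B_{s,p,q}(C)$, and by $B(\pi)$ the Bayes risk of a prior $\pi$. The symbol $\sim$ means that the ratio tends to 1.

A family of priors $(\pi_\varepsilon)$ is **exactly least favorable** if $\pi_\varepsilon(\Theta)=1$ and $B(\pi_\varepsilon)\sim R_\varepsilon$ as $\varepsilon\to0$.

Under a *Pareto prior*, the $\beta_{jk}$ are independent and symmetric, with
$$|\beta_{jk}|=\varepsilon\min(\alpha_jX_{jk},m_j),\qquad \mathbb P(X_{jk}>t)=t^{-p}\quad(t\ge1).$$
The numbers $\alpha_j\ge0$ and $m_j\in[0,\infty]$ are arbitrary and may depend on $\varepsilon$. The priors of Rivoirard (2006) have this form. A **Pareto family** is obtained by conditioning on $\Theta$ Pareto priors whose mass on $\Theta$ tends to 1.

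## 4 Results and discussion

The regular, critical and logarithmic zones are
$$\mathcal R=\{s>s',\ ap>w\},\qquad\mathcal C=\{p<r,\ ap=w>0\},\qquad\mathcal L=\{0<ap<w<ar\}.$$
Note that $ap-w=p(s+\frac12)-p'(s'+\frac12)$.

### 4.1 Notations and technical tools

Put $T=C/\varepsilon$ and $L=\log T$. On $\mathcal C\cup\mathcal L$, put $\tau=\sqrt{2L/a}$.

For a law $F$ on $\mathbb R$, let $\bar F(t)=F(|\xi|>t)$. Let $b(F)=\inf_d\mathbb E|d(\xi+z)-\xi|^r$, where $\xi$ has law $F$ and $z$ is an independent standard normal variable. On $\mathcal R$, define
$$V(x)=\sup\Big\{\sum_{i\in\mathbb Z}2^{i(w+1)}b(F_i):\ \sum_{i\in\mathbb Z}2^{i\sigma q}\bar F_i(t)^{q/p}\le(x/t)^q\ \ \forall t>0\Big\}.$$
On $\mathcal L$, define
$$\Omega(x)=\sup\sum_{i\in\mathbb Z}2^{iw}\sum_{k\ge1}\min(|\xi_{ik}|,1)^r,$$
where the supremum is over arrays indexed by $\mathbb Z\times\mathbb N^*$ that satisfy (1) with radius $x$.

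**Proposition 1.** *The functions $V$ and $\Omega$ are finite, positive and continuous on $(0,\infty)$. They satisfy $V(2^\sigma x)=2^{w+1}V(x)$ and $\Omega(2^ax)=2^w\Omega(x)$.*

Thus $V(x)/x^{(w+1)/\sigma}$ and $\Omega(x)/x^{w/a}$ are periodic in $\log x$.

On $\mathcal C$, put
$$\rho=\frac{r-p}2,\qquad\nu=\Big(1-\frac pq\Big)_+,\qquad\Delta=\frac{a(w+1)\log2}L,\qquad x_j=j\Delta-w,\qquad\Psi=T^p\tau^{r-p}\Delta^{-\nu}.$$
If $q\le p$, set $\kappa=r/(r-p)$.

If $q>p$, let $W(u)=u^{r/2}$, $G(u)=u^{-q/2}$ and $g=-G'$. A *profile* is a measurable function $f(x,u)\ge0$ on $\mathcal T=\{0<u<x<1\}$ that is nonincreasing in $u$ and satisfies
$$\int_u^1f(x,u)^{q/p}\,dx\le G(u),\qquad0<u<1 .$$
Set $\Phi(f)=\iint_{\mathcal T}f\,dW(u)\,dx$, and let $\kappa$ be the supremum of $\Phi$ over profiles. This problem is solved by the system
$$\dot U=U-Y,\qquad\dot Y=\nu\,\frac{g(U)-H}{H}\,\frac{W(Y)-W(U)}{W'(Y)},\qquad\dot H=g(U)-H.\tag{2}$$

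**Proposition 2.** *Let $p<\min(q,r)$. The equilibrium $(U,Y,H)=(1,1,q/2)$ of (2) has a one-dimensional unstable manifold. Its branch with $U<1$ reaches the surface $H(Y-U)=G(U)$, first at a point where $U=u_0$ and $Y=X$, say. The relations*
$$h(U)=h(Y)=H\ \text{ along this arc},\qquad h(1)=\frac q2,\qquad h(u)=\frac{G(u)}{X-u}\ \text{ for }u\le u_0$$
*define a continuous function on $(0,X]$, decreasing on $(0,1]$ and increasing on $[1,X]$. The profile*
$$f^*(x,u)=\big(X^{1+q/2}\max\{h(Xu),h(Xx)\}\big)^{p/q}$$
*maximizes $\Phi$, and every maximizing sequence converges to $f^*$ in $L_1(dW\,dx)$. Moreover,*
$$\kappa=X^{-\rho-\nu}\int_0^1G\,h^{-\nu}\,dW$$
*and*
$$\frac r{r-p}\Big(1+\frac\rho\nu\Big)^{-\nu}<\kappa<\frac r2\int_0^1u^{\rho-1}(1-u)^\nu\,du.\tag{3}$$

### 4.2 Main results and comments

**Theorem 1.** *Let $0<s,p,q,C<\infty$, $s'\ge0$ and $1\le r<\infty$. As $\varepsilon\to0$,*
$$R_\varepsilon\sim\begin{cases}\varepsilon^r\,V(C/\varepsilon)&\text{on }\mathcal R,\\[4pt]\kappa\,C^p\varepsilon^{r-p}\Big(\dfrac{2L}a\Big)^{\frac{r-p}2}\Big(\dfrac L{a(w+1)\log2}\Big)^{(1-\frac pq)_+}&\text{on }\mathcal C,\\[10pt](\varepsilon\tau)^r\,\Omega\big(C/(\varepsilon\tau)\big)&\text{on }\mathcal L.\end{cases}$$
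*In each zone, an exactly least favorable family exists. Outside $\mathcal R\cup\mathcal C\cup\mathcal L$, we have $R_\varepsilon\ge C^r$ for every $\varepsilon>0$.*

The equivalent on $\mathcal C$ is $\kappa\varepsilon^r\Psi$. On $\mathcal R$ and $\mathcal C$, the orders of magnitude are those of Rivoirard (2006). On $\mathcal L$, the order is $C^{w/a}(\varepsilon\sqrt L)^{r-w/a}$. Remark 1 in section 5.3 also gives the exact risk over Rivoirard's intersected class.

**Theorem 2.** *In each of the three zones, $\liminf_{\varepsilon\to0}R_\varepsilon/R_\varepsilon^{\rm st}>1$. On $\mathcal C$, this lower limit is at least $r/(r-p)$, and it is strictly larger than $r/(r-p)$ when $q>p$.*

So the coupling between levels can cost more than Johnstone's factor for a single weak $l_p$ ball.

### 4.3 The worst signals of a critical ball

On $\mathcal C$ with $q>p$, define the empirical profile of $\beta$ by
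$$f_\beta(x,u)=\Delta^{-p/q}(\tau/T)^p\,2^{jw}N(j,\varepsilon\tau\sqrt u),\qquad x_j-\Delta<x\le x_j,\quad u>0 .$$
Condition (1) says exactly that $\int f_\beta(x,u)^{q/p}dx\le G(u)$ for all $u$. Hence the restriction of $f_\beta$ to $\mathcal T$ is a profile when $\beta\in\Theta$.

**Theorem 3.** *On $\mathcal C$, an exactly least favorable Pareto family exists if and only if $q\le p$. If $q>p$, every exactly least favorable family satisfies*
$$\mathbb E_{\pi_\varepsilon}\iint_{\mathcal T}|f_\beta-f^*|\,dW\,dx\longrightarrow0 .$$

The reason is as follows. At level $j$, the noise hides the coefficients smaller than $\varepsilon\tau\sqrt{x_j}$. Condition (1) provides a separate budget for each size $\lambda$, and this budget is best spent on the levels at which $\lambda$ is hidden. These levels change with $\lambda$, whereas Pareto tails fix the share of each level once and for all. The left side of (3) is the best value obtainable with fixed shares. The optimal tails are very different from power laws: for $x>1/X$, the function $f^*(x,\cdot)$ is constant on $[1/X,x)$.

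### 4.4 Estimation when the ball is unknown

**Theorem 4.** *There is an estimator, independent of $(s,p,q,C)$, whose maximal risk over $\Theta$ is $O(R_\varepsilon)$ in all three zones. Its maximal risk is $(1+o(1))R_\varepsilon$ on $\mathcal R$ and on $\mathcal C\cap\{q>p\}$.*

We make no claim about adaptation to the constant in the remaining cases.

## 5 Proofs of the theorems

We divide the observations by $\varepsilon$. The noise level is then 1, the parameter is $\theta=\beta/\varepsilon$, the radius is $T$, and all risks are divided by $\varepsilon^r$. The letter $K$ denotes constants that do not depend on $T$ or $\theta$, and $c_r=(\mathbb E|z|^r)^{1/r}$. For $\theta\in\mathbb R^n$, put
$$N(t)=\#\{k:|\theta_k|>t\},\qquad S(\lambda)=\sum_k\min(|\theta_k|,\lambda)^r=\int_0^\lambda N(t)\,d(t^r).$$
Then $S(c\lambda)\le c^rS(\lambda)$ for $c\ge1$. At level $j$ we write $N_j$ and $S_j$.

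### 5.1 Thresholding and Bayes risks

Let $d_\lambda(y)=\operatorname{sign}(y)(|y|-\lambda)_+$. The error $d_\lambda(\xi+z)-\xi$ is the point of $[z-\lambda,z+\lambda]$ nearest to $-\xi$. Therefore
$$|d_\lambda(\xi+z)-\xi|^r\le\min(|\xi|,\lambda+|z|)^r+(|z|-\lambda)_+^r,\tag{4}$$
and
$$\mathbb E\|d_\lambda(y)-\theta\|_r^r\le S(\lambda+c_r)+Kne^{-\lambda^2/2}.\tag{5}$$

The next result is proved in section 6.2. Let $\gamma=|w|+1$, so that $\sum_j2^{jw}n_j^{-\gamma}<\infty$.

**Proposition 3.** *For observations $y$ of law $\mathcal N(\theta,I_n)$, there are estimators depending only on $n,r,\gamma$ whose risks $e_n(\theta)$ for the loss $\|\cdot\|_r^r$ have the following properties.*

*(a) For all $\mu\ge1$, $\ e_n(\theta)\le K\{S(\mu)+ne^{-\mu^2/2}+n^{-\gamma}\}$.*

*(b) If $n\ge2$ and $S(1)\le n/\log n$, then for all $\mu\ge0$,*
$$e_n(\theta)\le S(\mu+K)+K\{ne^{-(\mu+1)^2/2}+N(1)+(\log n)^{r+3}\}.$$

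*(c) If $n\to\infty$ along a sequence and the empirical law of the coordinates of $\theta$ converges weakly to a law $F$, then $\limsup e_n(\theta)/n\le b(F)$.*

We denote by $\tilde\theta$ the estimator that applies this rule at every level.

**Lemma 1.** *The functional $b$ is concave, bounded by $c_r^r$, and weakly lower semicontinuous. Dilating $F$ by a factor $c\ge1$ multiplies $b(F)$ by at most $c^r$.*

**Proof:** The functional $b$ is an infimum of linear functionals, one of which corresponds to $d(y)=y$. The dilated law has $c^r$ times the Bayes risk of $F$ at noise level $1/c$, and less noise cannot increase a Bayes risk. Finally, with $\phi$ the standard normal density,
$$b(F)=\int\min_d\int|d-\xi|^r\phi(y-\xi)\,F(d\xi)\,dy .$$
Fix $y$ and let $F_m\to F$ weakly. The inner minima are bounded, so by tightness the minimizers $d_m$ are bounded. Along a subsequence $d_m\to d$, and the integrands converge uniformly in $\xi$ to a bounded continuous function. So the inner minimum is lower semicontinuous, and Fatou's lemma concludes. □

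**Proof of Proposition 1:** On $\mathcal R$, choose $p_0$ with $(w+1)/\sigma<p_0<\min(p,r)$. A family feasible for $V(x)$ satisfies $\bar F_i(t)\le(x2^{-i\sigma}/t)^{p_0}$. For $i\ge0$ and $\mu^2=1+2ip_0\sigma\log2$, it follows that
$$\int\min(|\xi|,\mu)^r\,dF_i+e^{-\mu^2/2}\le K(1+x^{p_0})(1+i)^{r/2}2^{-ip_0\sigma}.\tag{6}$$
By (5) for $i\ge0$, and by $b\le c_r^r$ for $i<0$, $V$ is finite.

In an array feasible for $\Omega(x)$, the $k$-th largest modulus in row $i$ is at most
$$x2^{-ia}k^{-1/p}.\tag{7}$$
So row $i$ contributes at most $K2^{iw}\min\{(x2^{-ia})^p,(x2^{-ia})^r\}$, which is summable on $\mathcal L$.

Positivity is clear, and the functional equations follow by shifting $i$. By dilation, $V(x)\le V(cx)\le c^rV(x)$ for $c\ge1$, and likewise for $\Omega$. This gives continuity. □

For lower bounds we use the classical single spike priors (see Donoho and Johnstone (1994) and Zhang (2012)). To *scatter* $t_1,\dots,t_k>0$ among $n$ coordinates is to take $k$ disjoint blocks of length $m=\lfloor n/k\rfloor$ and to put $t_i$ at a uniform position of block $i$, independently. The other coordinates are zero.

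**Lemma 2.** *Fix $\delta>0$. If $m\to\infty$ and $\max t_i\le(1-\delta)\sqrt{2\log m}$, the Bayes risk of this prior is at least $(1-o(1))\sum t_i^r$, uniformly in $k$ and the $t_i$.*

**Proof:** It suffices to treat one block, with a spike $t$ at position $I$. The posterior probability $v_l$ of position $l$ is proportional to $e^{ty_l}$, so $v_I\le1/\#\{l:y_l\ge y_I\}$. The number of $l$ with $z_l>(1-\delta/2)\sqrt{2\log m}$ tends to infinity in probability. Hence $v_I\to0$ in probability, uniformly in $t$. Comparison with the action 0 shows that the Bayes rule $\hat\theta$ satisfies $(1-v_l)|\hat\theta_l|^r\le v_lt^r$. So $\hat\theta_I/t\to0$ in probability, and $\mathbb E|\hat\theta_I-t|^r\ge(1-o(1))t^r$. □

Finally, suppose that $|\theta_{jk}|\le m_j$ under a prior $\pi$ with $\pi(\Theta)>0$. The Bayes rule of $\pi(\cdot\mid\Theta)$ can be taken to satisfy the same bounds. Using it under $\pi$ gives
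$$B(\pi(\cdot\mid\Theta))\ge B(\pi)-2^r\pi(\Theta^c)\sum_j2^{jw}n_jm_j^r.\tag{8}$$

### 5.2 Upper bounds

**Regular zone.** We renormalize as in Donoho and Johnstone (1998). Write $T=x_T2^{I\sigma}$, with $I$ an integer and $1\le x_T<2^\sigma$. It suffices to consider sequences $T\to\infty$ along which $x_T\to x$. Then $V(T)\sim2^{I(w+1)}V(x)$.

Take any $\theta^T\in\Theta$, and let $F_{i,T}$ be the empirical law of its level $I+i$. Since $n_j\ge2^j$, these laws are feasible for $V(x_T)$. In particular they are tight for each $i$. Along a subsequence, $F_{i,T}\to F_i$ weakly for all $i\in\mathbb Z$. The set $\{|\xi|>t\}$ is open, so Fatou's lemma shows that $(F_i)$ is feasible for $V(x)$.

Divide the weighted risk of $\tilde\theta$ at level $I+i$ by $2^{I(w+1)}$. Apply Proposition 3(a), with $\mu=1$ for $i<0$ and with (6) for $i\ge0$. The resulting terms are dominated by a summable sequence in $i$, apart from the terms $n_j^{-\gamma}$, whose total tends to 0. Proposition 3(c) then gives
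$$\limsup\,2^{-I(w+1)}\,\mathbb E\sum_j2^{jw}\|\tilde\theta_j-\theta^T_j\|_r^r\le\sum_i2^{i(w+1)}b(F_i)\le V(x).\tag{9}$$

**High levels on $\mathcal C\cup\mathcal L$.** Let $J=\lfloor L/(a\log2)\rfloor$. By (7), and since $r>p$ and $ar>w$,
$$\sum_{j>J}2^{jw}\|\theta_j\|_r^r\le KT^{w/a}.\tag{10}$$
We estimate these levels by 0.

**Logarithmic zone.** Use $d_\tau$ at the levels $j\le J$. We have $2^{J(w+1)}e^{-\tau^2/2}\le T^{w/a}$. By (5) and (10), the risk is at most
$$(1+c_r/\tau)^r\sum_j2^{jw}S_j(\tau)+KT^{w/a}.\tag{11}$$
The sum is at most $\tau^r\Omega(T/\tau)$. This quantity has order $\tau^{r-w/a}T^{w/a}$, so the last term of (11) is negligible.

**Critical zone.** The definitions give
$$2^{j(w+1)}=T^pe^{\tau^2x_j/2},\qquad T^p2^{-jw}=T^{p(1-x_j)/(w+1)},\tag{12}$$
and $x_j\le1$ if and only if $j\le J$. For a finite set $\mathcal A$ of levels, (1) gives $\sum_{\mathcal A}2^{jw}N_j(t)\le|\mathcal A|^\nu(T/t)^p$. Therefore
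$$\sum_{j\in\mathcal A}2^{jw}S_j(\lambda)\le\frac r{r-p}|\mathcal A|^\nu\,T^p\lambda^{r-p}.\tag{13}$$

Let $\mathcal J=\{j:0<x_j\le1\}$ and $\mu_j=\tau\sqrt{x_j}$. We keep $y_j$ when $x_j\le0$, at a total cost $O(T^p)$, and we use $d_{\mu_j+1}$ for $j\in\mathcal J$. The $\mu_j^2$ form an arithmetic progression with step $2(w+1)\log2$, so
$$\sum_{\mathcal J}2^{j(w+1)}e^{-(\mu_j+1)^2/2}\le T^p\sum_{\mathcal J}e^{-\mu_j}\le KT^p.\tag{14}$$
Since $T^p=o(\Psi)$, the risk is at most
$$\sum_{\mathcal J}2^{jw}S_j(\mu_j+K)+o(\Psi),\tag{15}$$
uniformly on $\Theta$. If $q\le p$, (13) bounds this by $(\kappa+o(1))\Psi$.

If $q>p$, the sum in (15) equals
$$\Psi\sum_{\mathcal J}\Delta\int_0^{(\sqrt{x_j}+K/\tau)^2}f_\beta(x_j,u)\,dW(u).$$
This is $\Psi$ times an integral of $f_\beta$ over a region of the $(x,u)$ plane. For large $T$, the part of this region outside $\mathcal T$ lies in $\{u\le2\}$, and its sections at fixed $u$ have length $O(1/\tau)$. By Hölder's inequality, the integral over this part is at most $K\tau^{-\nu}\int_0^2u^{-p/2}dW=o(1)$. So, uniformly on $\Theta$, (15) is at most
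$$\big(\Phi(f_\beta)+o(1)\big)\Psi\le(\kappa+o(1))\Psi.\tag{16}$$

### 5.3 Exactly least favorable priors

Each lower bound below comes from priors supported by $\Theta$. This will also prove that exactly least favorable families exist.

**Regular zone.** Take a sequence with $x_T\to x$ as above. Let $x'<x$, and take a family feasible for $V(x')$. Replace all but finitely many $F_i$ by the point mass at 0. For the others, truncate $\xi$ and round it toward 0 on a fine grid. The family remains feasible, and by Lemma 1 the loss in value is arbitrarily small.

Draw the coordinates of level $I+i$ independently from $F_i$. The Bayes risk is equivalent to $2^{I(w+1)}\sum_i2^{i(w+1)}b(F_i)$. The frequencies of the finitely many atoms converge in probability, and $x'<x$, so the mass of $\Theta$ tends to 1. We conclude by (8) and the continuity of $V$.

**Logarithmic zone.** Now write $T/\tau=x_T2^{Ia}$ with $1\le x_T<2^a$, and suppose $x_T\to x$. Take a nearly optimal array for $\Omega(x)$. We may assume that it has finitely many nonzero entries, all in $(0,1]$. Multiply them by $(1-\delta)\tau$ and scatter those of row $i$ in level $I+i$. For large $T$, this prior is supported by $\Theta$.

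Since $2\log n_{I+i}\sim\tau^2$, Lemma 2 applies. The Bayes risk is at least $(1-o(1))(1-\delta)^r\tau^r2^{Iw}$ times the value of the array. As $\Omega(T/\tau)\sim2^{Iw}\Omega(x)$, this gives the lower bound.

**Critical zone, $q>p$.** Let $\mathcal J_\delta=\{j:\delta\le x_j\le1-\delta\}$. At each level $j\in\mathcal J_\delta$, scatter magnitudes whose counting function, at $t=(1-\delta)\tau\sqrt u$, is the right-continuous version of
$$\big\lfloor\Delta^{p/q}(T/\tau)^p2^{-jw}f^*(x_j,u\vee\delta)\big\rfloor\,\mathbb 1_{u<x_j}.$$
The other levels are zero. The function $f^*$ is continuous and positive on $\{\delta\le u\le x\le1\}$. Riemann sums therefore give, uniformly in $0<u\le1$ and for large $T$,
$$\sum_j2^{jaq}N_j(t)^{q/p}\le(T/\tau)^q\big(u^{-q/2}+o(1)\big)\le(T/t)^q .$$
For $u>1$ the left side is zero. So the prior is supported by $\Theta$.

By (12), the numbers inside the integer parts tend to infinity uniformly. The number $k_j$ of spikes satisfies $2\log(n_j/k_j)=\tau^2x_j+O(\log L)$, and the spikes are at most $(1-\delta)\tau\sqrt{x_j}$. By Lemma 2, the Bayes risk is at least
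$$(1-o(1))\,\Psi\,(1-\delta)^r\int_\delta^{1-\delta}\!\int_0^xf^*(x,u\vee\delta)\,dW(u)\,dx .$$
The double integral tends to $\kappa$ as $\delta\to0$.

**Critical zone, $q\le p$.** We use Theorem 3 of Rivoirard (2006), which extends the case $r=2$ of Johnstone (1994). It states that for $p<r$ there is a function $m(\alpha)\sim(-2p\log\alpha)^{1/2}$ such that the symmetric law $F^\alpha$ with modulus $\min(\alpha X_{jk},m(\alpha))$ satisfies
$$b(F^\alpha)\sim\frac r{r-p}\,\alpha^p(-2p\log\alpha)^{\rho}\qquad(\alpha\to0).$$

Let $j$ be the last level with $x_j\le1-\delta$, and let $\alpha=(1-\delta)T2^{-j\sigma}$. Draw level $j$ independently from $F^\alpha$ and set the other levels to zero. Since $p\sigma=w+1$, (12) shows that the Bayes risk is equivalent to $(1-\delta)^{p+\rho}\kappa\Psi$.

Membership in $\Theta$ means that $N_j(t)\le(1-\delta)^{-p}2^j(\alpha/t)^p$ for all $t$. For large $T$, this is automatic unless $\alpha\le t<m(\alpha)$. In that range, $N_j(t)$ is binomial with mean $n_j(\alpha/t)^p$, which by (12) exceeds a positive power of $T$. Apply Chernoff's bound at the $O(L)$ points $\alpha(1-\delta)^{-l/3}$, $l\ge0$, of the range, and use monotonicity between them. The mass of $\Theta^c$ is then smaller than any power of $1/T$. By (8), letting $\delta\to0$ slowly gives an exactly least favorable Pareto family.

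**Outside the three zones.** By Lemma 1, the symmetric prior on $\{-t,t\}$ has Bayes risk at least $t^r/K$ for $t\le1$.

If $s\le s'$, take $\theta_{jk}=\pm c2^{-j\sigma}$ with independent signs. For small $c$ this array lies in $\Theta$, and the Bayes risk is infinite.

Otherwise $s>s'$ and $ap\le w$, so $p<r$. If $a>0$, then $w\ge ar$. One coefficient $\pm c2^{-ja}$ per level again gives a prior on $\Theta$ with infinite Bayes risk. If $a\le0$, scatter $k=\lfloor2^{-jap}\rfloor$ spikes of size $T$ in a single level $j$, and let $j\to\infty$. Then $k\sim2^{-jap}$ and $n_j/k\to\infty$, so Lemma 2 gives a minimax risk of at least $T^r$.

Theorem 1 is proved. □

**Remark 1.** Let $p<r$ and $ap=w$, with $w$ of any sign. Rivoirard's class is $\Theta\cap\mathcal B_{\eta,r,\infty}(C)$, where we take $s'<\eta<s$. The added constraint reads $2^{jw}\|\theta_j\|_r^r\le T^r2^{-jr(\eta-s')}$. With $1/0=\infty$, redefine
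$$\zeta=\min\Big\{\frac1{a_+},\frac{1-p/r}{\eta-s'}\Big\},\qquad J=\lfloor\zeta\log_2T\rfloor,\qquad\tau^2=2p(\sigma\zeta-1)L,\qquad\Delta=\frac{2(w+1)\log2}{\tau^2},$$
and define $x_j$ by the first identity in (12). The minimax risk over this class is again equivalent to $\kappa\varepsilon^rT^p\tau^{r-p}\Delta^{-\nu}$.

Indeed, one of the two constraints bounds the left side of (10) by $KT^p$, so the upper bound is unchanged. On the levels used by our priors, $T^p2^{-jw}$ and $T^{r-p}2^{-jr(\eta-s')}$ both exceed a positive power of $T$. The first fact replaces the second identity in (12). The second shows that the priors satisfy the added constraint, since $2^{jw}\|\theta_j\|_r^r\le KT^p\tau^{r-p}$ on their support.

### 5.4 Proof of Theorem 2

On $\mathcal R$, repeat the argument leading to (9) with $\theta^T$ in the strong ball. By Fatou's lemma, the limit satisfies
$$\sum_i2^{i\sigma q}\Big(\int|\xi|^pdF_i\Big)^{q/p}\le x^q .$$
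It suffices to show that such a family has value less than $V(x)$.

By dominated convergence, there is $t_0>0$ such that $t^q\sum_i2^{i\sigma q}\bar F_i(t)^{q/p}\le x^q/2$ for $t\le t_0$. Let $F'$ be uniform on $\{-t_0,t_0\}$. Since $b(F_i)\to0$ as $i\to+\infty$, some $i$ has $b(F_i)<b(F')$. Replace this $F_i$ by $(1-\delta)F_i+\delta F'$. Its tail does not increase for $t\ge t_0$, and it increases by at most $\delta$ for $t<t_0$. So the family remains feasible for small $\delta$. By concavity of $b$, its value increases strictly.

On $\mathcal L$, use (11). Take a sequence of arrays in the strong ball, divide them by $\tau$, shift the levels by $I$, and sort the moduli in each row. By (7) and dominated convergence, a subsequence converges entrywise and in value to an array $\xi$ with $\sum_i2^{iaq}\|\xi_i\|_p^q\le x^q$. For this array, $t^q\sum_i2^{iaq}N_i(t)^{q/p}\to0$ as $t\to0$. One more small entry can thus be inserted in row 0 without violating (1). So the value of $\xi$ is less than $\Omega(x)$.

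On $\mathcal C$, insert $S_j(\lambda)\le\lambda^{r-p}\|\theta_j\|_p^p$ in (15). The risk over the strong ball is at most $(1+o(1))\Psi$ if $q\le p$. If $q>p$, Hölder's inequality bounds it by
$$T^p\Big(\sum_{\mathcal J}(\mu_j+K)^{2\rho/\nu}\Big)^\nu+o(\Psi)=\big((1+\rho/\nu)^{-\nu}+o(1)\big)\Psi .$$
Theorem 1 and (3) complete the proof. □

### 5.5 Proof of Theorem 3

The case $q\le p$ was settled in section 5.3. Let $q>p$, and let $(\pi_\varepsilon)$ be exactly least favorable. By (16), $\mathbb E_{\pi_\varepsilon}\Phi(f_\beta)\to\kappa$. Since $\Phi\le\kappa$, it follows that $\Phi(f_\beta)\to\kappa$ in probability. By Proposition 2, the $L_1$ distance from $f_\beta$ to $f^*$ tends to 0 in probability. This distance is bounded by $2\kappa$, so it also tends to 0 in mean.

Suppose that the family is Pareto. Along a subsequence, $f_\beta(x,u)\to f^*(x,u)$ in probability for almost every $(x,u)$. This also holds before conditioning on $\Theta$. Choose two such points with $1/X<u<u'<x<1$, so that $f^*(x,u)=f^*(x,u')>0$. Let $j$ be the level corresponding to $x$, and put $t=\tau\sqrt u$ and $t'=\tau\sqrt{u'}$. Then $N_j(t')/N_j(t)\to1$ in probability.

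By (12), $0<N_j(t)<n_j$ with probability tending to 1. This forces $0<\alpha_j<t<m_j$. But then, given $N_j(t)$, the count $N_j(t')$ is binomial with success probability at most $(u/u')^{p/2}<1$. This is a contradiction. □

### 5.6 Proof of Theorem 4

We use $\tilde\theta$. The regular zone is covered by (9).

For $j>J$, let $\mu\to\infty$ in Proposition 3(a) and use (10). On $\mathcal L$, take $\mu=\tau$ for $j\le J$. On $\mathcal C$, take $\mu=1$ when $x_j\le0$ and $\mu=\mu_j+1$ on $\mathcal J$. This gives the bounds (11) and (15) up to a constant factor, and proves the statement on rates.

Now consider $\mathcal C$ with $q>p$. The levels outside $\mathcal J$ cost $O(T^p)$. By (13) and (14), those of $\mathcal J\setminus\mathcal J_\delta$ cost at most $(K\delta^\nu+o(1))\Psi$.

For $j\in\mathcal J_\delta$, (12) and (13) give $S_j(1)\le Kn_je^{-\delta\tau^2/2}\le n_j/\log n_j$ for large $T$. So Proposition 3(b) applies with $\mu=\mu_j$. Its remainder terms total $o(\Psi)$, by (14) and because
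$$\sum_{\mathcal J_\delta}2^{jw}N_j(1)\le KL^\nu T^p,\qquad\sum_{\mathcal J_\delta}2^{jw}L^{r+3}=o(T^p).$$
Its main terms total at most $(\kappa+o(1))\Psi$, by (16). Let $\delta\to0$. □

## 6 Appendix: Proofs of Propositions 2 and 3

### 6.1 Proof of Proposition 2

We construct a candidate and verify it with a Lagrange multiplier. Read with $u$ decreasing, the problem resembles irreversible investment with a shared resource, for which such verification arguments are standard (Chiarolla, Ferrari and Riedel (2013)).

*Step 1: the trajectory.* The linearization of (2) at $(1,1,g(1))$ has eigenvalues $1,0,-1$. An eigenvector for the eigenvalue 1 is $(1,0,g'(1)/2)$. By the unstable manifold theorem, there is a solution that tends to the equilibrium as time tends to $-\infty$, tangentially to this vector and with $U<1$.

Put $D=Y-U$ and $E=g(U)-H$. On this branch both are positive near the equilibrium. While they are positive, $\dot Y>0$ and
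$$\dot D=D+\dot Y,\qquad\dot E=|g'(U)|D-E .$$
So they stay positive. Hence $U$ decreases, while $Y$, $H$ and $D$ increase.

Let $Q=G(U)-HD$. Differentiation gives $\dot Q=-H\dot Y$, and $Q$ starts from 1. Suppose that $Q$ stays positive on the maximal interval of existence. Then $Y\le1+1/g(1)$. Since also $H<g(U)$, the solution continues as long as $U$ is bounded away from 0. As $\dot U=-D$ and $D$ increases, $U$ tends to 0. Then $HD=G(U)-Q\to\infty$, so $H\to\infty$. However,
$$\frac{dY}{d\log H}=\nu\,\frac{W(Y)-W(U)}{W'(Y)}$$
is eventually bounded below by a positive constant. This contradicts the bound on $Y$.

So $Q$ vanishes at a first time, which defines $u_0<1<X$. The function $G(u)/(X-u)$ has a negative derivative exactly where it is less than $g(u)$, that is, where $u/(X-u)<q/2$. This holds at $u_0$ because $E>0$, and hence on $(0,u_0]$. Thus $h$ has the stated shape.

*Step 2: feasibility.* Substitute $f(x,u)^{q/p}=X^{1+q/2}m(Xx,Xu)$. The problem becomes that of maximizing
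$$\Phi_X(m)=\iint_{0<u<x<X}m^{1-\nu}\,dW\,dx=X^{\rho+\nu}\Phi(f)$$
over $m\ge0$ nonincreasing in $u$, subject to $\int_u^Xm(x,u)\,dx\le G(u)$. The candidate is $m^*(x,u)=\max\{h(u),h(x)\}$, which is nonincreasing in $u<x$.

For $u\le u_0$, we have $m^*(x,u)=h(u)$, and the constraint is an equality. Along the arc, $Q=\int_Y^Xh$. So for $u=U\in(u_0,1)$,
$$\int_u^Xm^*\,dx=H(Y-U)+\int_Y^Xh=G(u).$$
Passing to the limit gives $\int_1^Xh=G(1)$. For $u\ge1$, we have $h\ge g(1)\ge g$ on $[1,u]$, so
$$\int_u^Xm^*\,dx=G(1)-\int_1^uh\le G(u).$$

*Step 3: the multiplier.* Let $d\Lambda=h^{-\nu}\mathbb 1_{(0,1)}\,dW$. Along the arc,
$$\Lambda((U,1))=H^{-\nu}\big(W(Y)-W(U)\big).\tag{17}$$
Indeed, both sides start from 0, and by (2) both have derivative $-H^{-\nu}W'(U)\dot U$.

We claim that for every $x<X$ and every nonincreasing $v\ge0$,
$$\int_0^xv\,m^*(x,\cdot)^{-\nu}\,dW\le\int_0^xv\,d\Lambda,\tag{18}$$
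with equality for $v=m^*(x,\cdot)$. If $x\le1$, the two measures coincide. If $x=Y>1$, they coincide on $(0,U)$, and by (17) they give the same mass to $(U,Y)$. The density of $\Lambda$ is the larger one on $(U,1)$ and the smaller one on $(1,Y)$. This proves (18). Equality holds for $m^*(x,\cdot)$ because it is constant on $(U,Y)$.

Integrating (18) in $x$, we get for every feasible $m$
$$\iint m\,(m^*)^{-\nu}\,dW\,dx\le\int G\,d\Lambda=\iint m^*\,d\Lambda\,dx=\Phi_X(m^*).$$
The last quantity is finite, by Hölder's inequality and $r>p$. Let
$$\Gamma(m)=(m^*)^{1-\nu}+(1-\nu)(m^*)^{-\nu}(m-m^*)-m^{1-\nu}.$$
At each point, this is a nonnegative convex function of $m$ that vanishes only at $m^*$. We have proved
$$\Phi_X(m)\le\Phi_X(m^*)-\iint\Gamma(m)\,dW\,dx.\tag{19}$$
This gives optimality, uniqueness almost everywhere, and the formula for $\kappa$.

*Step 4: stability and bounds.* By (19), a maximizing sequence converges to $f^*$ in measure. For a measurable set $Z\subset\mathcal T$ with sections $Z_u$, Hölder's inequality gives, for every profile $f$,
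$$\iint_Zf\,dW\,dx\le\int_0^1|Z_u|^\nu u^{-p/2}\,dW(u).$$
So profiles are uniformly integrable, and the convergence holds in $L_1$.

Taking $Z=\mathcal T$ gives the upper bound in (3). It is strict because $f^*$ is not constant in $x$ for $u>1/X$. The lower bound in (3) is the value of the profile $((1+\rho/\nu)x^{\rho/\nu})^{p/q}u^{-p/2}$. It is strict because this profile differs from $f^*$. □

### 6.2 Proof of Proposition 3

We combine a threshold of false discovery rate type (Abramovich *et al.* (2006)) with an empirical Bayes rule. The idea of switching between an empirical Bayes rule and a threshold, and the statistic used for it, are taken from Zhang (2005).

For bounded $n$, the estimator $y$ suffices, so let $n$ be large. Call an event *negligible* if its probability is smaller than any power of $1/n$, uniformly in $\theta$. The losses below have second moments bounded by a power of $n$, uniformly in $\theta$. So negligible events contribute $O(n^{-\gamma})$ to the risk.

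*Step 1: a threshold rule.* Put
$$\bar\lambda=\big\lceil\sqrt{2(\gamma+1)\log n}\,\big\rceil,\qquad M(\lambda)=ne^{-(\lambda-1)^2/2}+\log^2n .$$
Let $\hat\lambda$, $\lambda_-$ and $\lambda_+$ be the least integers $\lambda\in[1,\bar\lambda)$ such that, respectively,
$$\#\{k:|y_k|>\lambda\}\ge4M(\lambda),\qquad N(1)\ge2M(\lambda),\qquad N(\lambda)\ge16M(\lambda).$$
Each is set to $\bar\lambda$ if there is no such integer.

By Chernoff's bound, outside a negligible event, $\#\{k:|z_k|>\lambda-1\}\le2M(\lambda)$ for all integers $1\le\lambda\le\bar\lambda$. This implies $\hat\lambda\ge\lambda_-$. Also, $|\theta_k|>\lambda$ implies $\mathbb P(|y_k|>\lambda)\ge1/2$, so $\hat\lambda\le\lambda_+$ outside a negligible event. Moreover, $ne^{-\lambda_-^2/2}\le N(1)+n^{-\gamma}$. By (4), the risk of $d_{\hat\lambda}(y)$ is at most
$$S(\lambda_++c_r)+K\{N(1)+n^{-\gamma}\}.\tag{20}$$

Let $l=\lceil\mu\rceil+3$. If $\lambda_+\le l$, (20) gives the bound in (b). Otherwise $N(\lambda)<16M(\lambda)$ for integers $l\le\lambda<\lambda_+$, so
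$$S(\lambda_++c_r)-S(l)\le K\sum_{\lambda=l}^{\lambda_+-1}\lambda^rM(\lambda)\le K\{ne^{-(\mu+1)^2/2}+(\log n)^{r+3}\}.$$
Thus $d_{\hat\lambda}$ satisfies the bound in (b) for every $\theta$.

It also satisfies (a). Indeed, $N(1)\le S(\mu)$ for $\mu\ge1$. We use (20) if $\mu^2\ge\log n$. Otherwise we use the bound in (b), noting that $ne^{-\mu^2/2}\ge\sqrt n$.

*Step 2: an empirical Bayes rule.* Let $(\psi_i)_{i\ge1}$ enumerate the rules $d_\lambda$ with integer $\lambda$ and the rules $y+\chi(y)$, where $\chi$ ranges over a countable subset of $C_c(\mathbb R)$ that is dense for the uniform norm. Let $\varrho_i(\xi)=\mathbb E|\psi_i(\xi+z)-\xi|^r$. For the Bayes rule $d$ of a law $F$, the function $d(y)-y$ belongs to $L_r$ of the marginal law of $y$. Since $C_c$ is dense in this space,
$$b(F)=\inf_i\int\varrho_i\,dF.\tag{21}$$

Each $\varrho_i$ is the sum of a constant and an element of $C_0(\mathbb R)$. The space $\phi*C_c$ is dense in $C_0(\mathbb R)$, because a finite signed measure that annihilates it has zero convolution with $\phi$ and so vanishes. Hence there are bounded functions $v_{im}$ with
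$$\sup_\xi|\mathbb Ev_{im}(\xi+z)-\varrho_i(\xi)|\le1/m .$$

Choose $i\le m$ to minimize $\sum_kv_{im}(y_k)$, and apply $\psi_i$ to each coordinate. Each $\psi_i(y)-y$ is bounded. So for $i\le m$, the sums $\sum_kv_{im}(y_k)$ and $\sum_k|\psi_i(y_k)-\theta_k|^r$ have variances at most $K_mn$, uniformly in $\theta$. The risk of the selected rule is therefore at most $\min_{i\le m}\sum_k\varrho_i(\theta_k)+2n/m+K'_m\sqrt n$.

Let $m=m_n\to\infty$ so slowly that $\sup_y|\psi_i(y)-y|\le n$ for $i\le m_n$ and the risk is at most
$$\min_{i\le m_n}\sum_k\varrho_i(\theta_k)+3n/m_n.\tag{22}$$
By (21), this rule satisfies (c).

The first $m_n$ rules contain $d_0,\dots,d_{l_n}$ for some $l_n\to\infty$. Apply (5) with the threshold $\min(\lceil\mu\rceil,l_n)$. For all $\mu\ge1$, this bounds (22) by
$$K\{S(\mu)+ne^{-\mu^2/2}\}+n\omega_n^r,\tag{23}$$
where $\omega_n\to0$ does not depend on $\theta$ or $\mu$. We enlarge $\omega_n$ so that $\omega_n\ge3(\log n)^{-1/r}$.

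*Step 3: the switch.* Let $\hat v=n^{-1}\sum_k(1-\sqrt2\,e^{-y_k^2/2})$. Its mean is
$$\bar v=n^{-1}\sum_k(1-e^{-\theta_k^2/4})\le(S(1)/n)^{1/r}.$$
By Hoeffding's inequality, the event $|\hat v-\bar v|>\omega_n/2$ is negligible. Our estimator is the rule of Step 2 if $\hat v>\omega_n$, and the rule of Step 1 otherwise.

If $\bar v\le\omega_n/2$, the threshold rule is used outside a negligible event. This gives (a) in that case. It also gives (b), whose hypothesis implies $\bar v\le\omega_n/3$.

If $\bar v>\omega_n/2$, then $n\omega_n^r\le2^rS(1)$. The risk is at most the sum of the risks of the two rules, so (a) follows from Step 1 and (23).

It remains to prove (c). If $F$ is not the point mass at 0, then $\bar v$ has a positive limit, and the rule of Step 2 is used outside a negligible event. If $F$ is the point mass at 0, then $S(\mu)/n\to0$ for each $\mu$, and (a) gives $e_n(\theta)/n\to0$. □
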